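\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\allowdisplaybreaks

\title{EM Learns a Mixture of Many Linear Regressions at Constant SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the Expectation-Maximization (EM) algorithm for a mixture of $k$ linear regressions in $\R^d$. Kwon and Caramanis proved local convergence when the signal-to-noise ratio (SNR) is $\tilde\Omega(k)$, using fresh samples in every iteration, and asked what happens below that level. We remove the SNR condition. For equal weights and any fixed positive SNR, EM converges from a neighborhood of radius $1/\mathrm{poly}(k)$ and reaches accuracy $\epsilon$ on a single sample of size $\tilde O(d\,\mathrm{poly}(k)/\epsilon^2)$. For SNR between $\sqrt{\log k}$ and $k$, each population step removes a fraction $\Omega(\mathrm{SNR}/k)$ of the error, which is sharp up to $\sqrt{\log k}$. We also show that constant SNR is the threshold for recovering the parameters from polynomially many samples. At high SNR we enlarge the basin of attraction, remove sample splitting, and lower the statistical error from $\tilde O(\sqrt{k^2d/n})$ to $\tilde O(\sqrt{kd/n})$.
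\end{abstract}

\section{Introduction}
The EM algorithm \cite{DLR} is the standard method for fitting models with latent variables. In a mixture of linear regressions (MLR), each response is generated by one of $k$ unknown regression vectors, and the label of that vector is hidden. EM alternates between computing posterior probabilities of the labels and solving $k$ weighted least-squares problems.

The existing analysis for general $k$ rests on most labels being identifiable. This requires an SNR of order $k$, because $k$ predictions share one real line and must be further apart than the noise. In this paper we prove quantitative convergence guarantees at every SNR, including the range in which a typical observation is compatible with many components.

\subsection{Related Work}
For two symmetric components, local convergence of EM was proved in \cite{BWY}, global convergence in \cite{KQCCD}, and minimax optimality at all SNRs in \cite{KHC}. For general $k$, alternating minimization was analyzed without noise in \cite{YCS}.

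The closest work is that of Kwon and Caramanis \cite{KC}. Let $R$ be the SNR and $\rho_\pi$ the ratio of the largest weight to the smallest. They assume $R\gtrsim k\rho_\pi\log^2(k\rho_\pi)$ and an initial error of $O(R/(k\rho_\pi\log k))$, and they use $\tilde O(kd/(\pmin\epsilon^2))$ fresh samples per iteration. They ask whether EM converges for $R=o(k)$, whether polynomially many samples suffice there for any method, and whether sample splitting can be avoided without losing their error rate. To our knowledge, theirs is still the best guarantee for EM in this model. An SNR of order $\sqrt k$ suffices in \cite{TCK}, but there many observations share each label. Classical theory gives convergence in an unspecified neighborhood whenever the Fisher information is nonsingular \cite{DLR,RW}, with no control of the dependence on $k$ or $d$.

Other algorithms learn MLR in subexponential \cite{CLS} or quasi-polynomial \cite{DK} time. The paper \cite{DK} also has a superpolynomial lower bound at a separation that is polynomially small in $k$. Recently, Cao, Qi and Wang \cite{CQW} learned the joint law in polynomial time at every noise level, and recovered the regression vectors when there is no noise. For spherical Gaussian mixtures, the separation threshold for polynomial sample complexity is $\sqrt{\log k}$ \cite{RV}.

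Several ideas below have precedents. The link between the rate of EM and the Fisher information goes back to \cite{DLR}. Cosines of residuals were used for MLR in \cite{CLS}, and Fourier tests for Gaussian mixtures in \cite{QGRDZ}. Our superpolynomial lower bound adapts the moment-matching approach of \cite{RV}.

\subsection{Main Contribution}
We answer the three questions of \cite{KC} above. The main step is a dimension-free lower bound on the Fisher information of every separated MLR. We prove it with an oscillating test function. The effect of the other components on this function cancels on average, even when they cannot be excluded for any single observation. We then show that EM contracts in a weighted Euclidean norm, at a rate given by this bound. For finite samples, we prove uniform concentration bounds that do not involve the largest distance between regression vectors.

\section{Preliminaries}
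Let $k\ge2$. We observe $n$ independent copies of $(X,Y)$, where
\[
Y=\ip{X}{\beta_Z^*}+\xi,\qquad X\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1),\quad P(Z=j)=\pi_j^*>0,
\]
and $X,\xi,Z$ are independent. As in \cite{KC}, the noise variance is known and scaled to one. The SNR is $R=\min_{i\ne j}\|\beta_i^*-\beta_j^*\|>0$, and $\pmin=\min_j\pi_j^*\le1/k$.

\subsection{The EM Algorithm}
For a parameter $\theta=(\pi_j,\beta_j)_{j\le k}$, put $r_j=Y-\ip X{\beta_j}$. Let $\phi$ be the standard normal density. One iteration is
\begin{align*}
\text{E-step:}\quad& w_j=\frac{\pi_j\phi(r_j)}{\sum_l\pi_l\phi(r_l)},\\
\text{M-step:}\quad& \pi_j^+=\E[w_j],\qquad \beta_j^+=\E[w_jXX^\top]^{-1}\E[w_jXY].
\end{align*}
In population EM, $\E$ is expectation under the true law. Finite-sample EM replaces $\E$ by the empirical mean $\E_n$, over the same sample in every iteration.

\subsection{Notations}
The letters $c,C$ denote positive universal constants that may change between occurrences. We write $p_\theta$ and $\E_\theta$ for the density and expectation under $\theta$. A star marks evaluation at $\theta^*$. Set
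\begin{equation}\label{eq:lambda}
L=\log(e/\pmin),\qquad \kappa=\min\{1,\pmin R\},\qquad \lambda=c_0\,\kappa^{\,1+C_0/(R+R^2)},
\end{equation}
where the universal constants $c_0\le1/16$ and $C_0\ge2$ are fixed by Lemma~\ref{lem:fisher}. Then $\sqrt\lambda\le\min\{1,R\}/4$. Also, $\lambda$ is of order $\kappa$ as soon as $R\ge\sqrt L$.

A \emph{direction} is a vector $u=(u_j)_{j\le k}$ with blocks $u_j=(a_j,v_j)\in\R\times\R^d$. We use
\[
\ip u{u'}_*=\sum_j\pi_j^*\ip{u_j}{u_j'},\qquad \|u\|_\infty=\max_j\|u_j\|,\qquad \|u\|_*\le\|u\|_\infty\le\|u\|_*/\sqrt{\pmin}.
\]
The \emph{error} of $\theta$ is the direction $h$ with $h_j=(\gamma_j,\Delta_j)=(\pi_j/\pi_j^*-1,\ \beta_j-\beta_j^*)$. The error after $t$ iterations is $h^{(t)}$. The score in direction $u$ and the Fisher operator $F$ are defined by
\[
S_u^\theta=\sum_jw_j\,(a_j+r_j\ip X{v_j}),\qquad \ip u{Fu'}_*=\E[S_u^*S_{u'}^*].
\]
Bayes' rule and Jensen's inequality give
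\begin{equation}\label{eq:bayes}
\E_\theta[w_j\,\varphi(X,r_j)]=\pi_j\,\E\varphi(X,\xi),\qquad \E_\theta(S_u^\theta)^2\le\sum_j\pi_j\|u_j\|^2 .
\end{equation}
In particular, $0\preceq F\preceq I$ with respect to $\ip\cdot\cdot_*$.

\section{Main Results}
We begin with population EM.

\begin{theorem}\label{thm:pop}
There are universal constants $c,C>0$ such that population EM satisfies the following for all $t\ge0$.
\begin{enumerate}
\item[(a)] Let $R>0$ be arbitrary. If $\|h^{(0)}\|_*\le c\sqrt{\lambda\pmin}$, then $\|h^{(t)}\|_*\le(1-\lambda/4)^t\|h^{(0)}\|_*$.
\item[(b)] Let $R\ge CL^2/\pmin$. If $|\pi_j^{(0)}-\pi_j^*|\le\pi_j^*/2$ and $\|\beta_j^{(0)}-\beta_j^*\|\le c\pmin R$ for all $j$, then $\|h^{(t)}\|_\infty\le2^{-t}\|h^{(0)}\|_\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $1/\pmin\le k\rho_\pi$, part (b) contains the population theorem of \cite{KC}, and its radius is larger by a factor of order at least $\log k$. Part (a) covers all remaining SNRs, from a closer initialization.
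\end{remark}

For the finite-sample result, fix $\delta\in(0,1/2]$ and put $\ell=\log(n/\delta)$ and $d_\delta=d+\log(k/\delta)$.

\begin{theorem}\label{thm:fin}
There are universal constants $c,C>0$ such that each statement below holds for finite-sample EM with probability at least $1-\delta$, simultaneously for all the initializations it allows.
\begin{enumerate}
\item[(a)] Let $R>0$ be arbitrary and $n\ge Cn_0$, where $n_0=kd\,\ell^3/(\lambda^3\pmin)$. If $\|h^{(0)}\|_*\le c\sqrt{\lambda\pmin}$, then for all $j$ and all $t\ge C\lambda^{-1}\log n$,
\[
\|h_j^{(t)}\|\le C\sqrt{\frac{d_\delta}{\lambda\pi_j^*n}}+C\,\frac{n_0}{n}.
\]
\item[(b)] Let $R\ge CL^2/\pmin$, $2\le D_0\le c\pmin R$ and $n\ge Ckd\,\ell^3\log(D_0)/\pmin$. If $|\pi_j^{(0)}-\pi_j^*|\le\pi_j^*/2$ and $\|\beta_j^{(0)}-\beta_j^*\|\le D_0$ for all $j$, then for all $t\ge0$,
\[
\|h^{(t)}\|_\infty\le2^{-t}\|h^{(0)}\|_\infty+C\sqrt{\frac{d_\delta}{\pmin n}}.
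\]
\end{enumerate}
\end{theorem}

The initialization may depend on the sample. This gives a guarantee that needs no prior knowledge of the parameters.

\begin{corollary}\label{cor:init}
For every $R_0\in(0,1]$ there is $C'=C'(R_0)$ with the following property. If $R\ge R_0$, $\epsilon\in(0,1)$ and $n\ge\pmin^{-C'}d\,\ell^3/\epsilon^2$, then EM started at the minimum-distance estimator of Appendix~\ref{app:init} satisfies $\|h^{(t)}\|_\infty\le\epsilon$ for all $t\ge\pmin^{-C'}\log n$, up to relabeling, with probability at least $1-2\delta$.
\end{corollary}

\paragraph{Discussion of Main Results.}
The table compares the guarantees for equal weights and accuracy $\epsilon\le1$. Constants are omitted, as are logarithms in the last two columns.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
&SNR&Radius&Iterations&Samples\\
\midrule
\cite{KC}&$R\ge k\log^2k$&$R/(k\log k)$&$1$&$k^2d/\epsilon^2$ per iteration\\
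Part (b)&$R\ge k\log^2k$&$R/k$&$1$&$kd/\epsilon^2+k^2d$\\
Part (a)&$\sqrt{\log k}\le R\le k$&$\sqrt R/k$&$k/R$&$k^2d/(R\epsilon^2)+k^5d/(R^3\epsilon)$\\
Part (a)&any constant&$k^{-O(1)}$&$k^{O(1)}$&$k^{O(1)}d/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}
The statistical error in part (b) has the same order as that of least squares with known labels. The next result shows that the dependence on $R$ in part (a) is nearly optimal. Call $\lambda'\in(0,1)$ a \emph{local rate} if, for some constant $C''$, population EM satisfies $\|h^{(t)}\|_*\le C''(1-\lambda')^t\|h^{(0)}\|_*$ for all $t$ and all starting points near $\theta^*$.

\begin{proposition}\label{prop:lower}
(i) Let $d\ge2k$, $R\ge1$, $\pi_j^*=1/k$ and $\beta_j^*=R\mathbf e_j/\sqrt2$, where $\mathbf e_j$ is the $j$th coordinate vector. Every local rate is at most $\bar\lambda=CR\sqrt{\log k}/k$. Moreover, even if only $\beta_1$ is unknown, every sequence of estimators and every $\varrho>0$ satisfy
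\[
\liminf_{n\to\infty}\ \sup_{\|\beta_1-\beta_1^*\|\le\varrho}n\,\E_\theta\|\hat\beta_1-\beta_1\|^2\ge\frac{kd}{2\bar\lambda}.
\]
(ii) Let $R_0\le c$, $\log k\ge C\log^2(1/R_0)$ and $d\ge\log k$. Put $\Lambda=k^{c/(R_0\log(1/R_0))}$. There are two $k$-component mixtures with SNR at least $R_0$ and weights in $[1/(3k),3/k]$ with the following properties. Any estimator that, under both, finds the set of regression vectors to Hausdorff distance less than $R_0/2$ with probability $2/3$ needs $n\ge\Lambda$. At the first mixture, every local rate is at most $1/\Lambda$.
\end{proposition}

By (i), for $\sqrt{\log k}\le R\le k$ both our rate and the square of our leading error term are sharp up to $\sqrt{\log k}$. In particular, an SNR of nearly $k$ is needed for a \emph{constant} rate. By (ii), the exponent of order $1/R$ in \eqref{eq:lambda} at small $R$ is sharp up to $\log(1/R)$. Together with Corollary~\ref{cor:init}, part (ii) shows that for comparable weights and $d\ge\log k$, the worst-case sample complexity is $\mathrm{poly}(k,d,1/\epsilon)$ at any fixed SNR. No such bound holds uniformly if the SNR tends to zero with $k$, however slowly.

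\section{Analysis of Population EM}
This section derives Theorem~\ref{thm:pop} from three lemmas, which are proved in Appendix~\ref{app:pop}. Define
\[
A_j=\frac{\E[w_jXX^\top]}{\pi_j^*},\qquad g_j=\frac{\big(\E[w_j]-\pi_j,\ \E[w_jr_jX]\big)}{\pi_j^*},\qquad B_j=\frac{\E[(w_j-w_j^*)\,(1,\ r_j^*X)]}{\pi_j^*}.
\]
Let $\cA$ map each block $(a_j,v_j)$ to $(a_j,A_jv_j)$. The EM update has the two equivalent forms
\begin{equation}\label{eq:update}
h^+=h+\cA^{-1}g,\qquad \cA h^+=g^*+B.
\end{equation}
Both also hold with $\E_n$ in place of $\E$. In the population, $g^*=0$ and $A_j^*=I$, and \eqref{eq:bayes} gives
\begin{equation}\label{eq:dual}
\ip ug_*=\E S_u^\theta-\E_\theta S_u^\theta .
\end{equation}

\subsection{Bounding the Fisher Information}
\begin{lemma}\label{lem:fisher}
The constants $c_0,C_0$ in \eqref{eq:lambda} can be chosen so that $\E_\theta(S_u^\theta)^2\ge\lambda\|u\|_*^2$ for every direction $u$, whenever $\|h\|_\infty\le\min\{1,R\}/4$. In particular, $F\succeq\lambda I$.
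\end{lemma}

The proof starts from the following identity for a single regression $Y=\ip X\beta+\xi$:
\begin{equation}\label{eq:cos}
e^{t^2/2}\,\E\cos\big(t(Y-\ip Xb)\big)=e^{-t^2\|\beta-b\|^2/2}.
\end{equation}
At a frequency $t$ of order $\sqrt L/R$, the right side isolates one component. The price is the factor $e^{t^2/2}$, which is polynomial in $1/\pmin$ at constant SNR. Averaging over frequencies gains the factor $R$ in $\kappa$. For $R<1$, a Chebyshev combination of frequencies improves the exponent from $1/R^2$ to $1/R$.

\subsection{Bounding the Remainders}
\begin{lemma}\label{lem:taylor}
If $\|h\|_*\le\sqrt{\pmin}/2$, then:
\begin{enumerate}
\item[(i)] $\|p^*/p_\theta-1+S_h^\theta\|_{L^2(p_\theta)}$ and $\|p_\theta/p^*-1-S_h^*\|_{L^2(p^*)}$ are at most $C\|h\|_\infty\|h\|_*$;
\item[(ii)] $\|A_j-I\|_{op}\le C\|h\|_*/\sqrt{\pmin}$ for all $j$;
\item[(iii)] $\E|S_u^\theta-S_u^*|\le C\|h\|_*\|u\|_*$ for all $u$, and $\|g+Fh\|_*\le C\|h\|_*^2/\sqrt{\pmin}$.
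\end{enumerate}
\end{lemma}

At high SNR we follow the approach of \cite{KC} and bound $A_j$ and $B_j$ through the change in the posterior weights. For a unit vector $s\in\R^d$, put
\[
\Phi_{j,s}=|w_j-w_j^*|\,(1+\ip Xs^2),\qquad \Psi_{j,s}=|w_j-w_j^*|\,(1+|r_j^*\ip Xs|).
\]
\begin{lemma}\label{lem:high}
Let $R\ge CL^2/\pmin$, $\max_j|\gamma_j|\le1/2$ and $\|h\|_\infty\le c\pmin R$. Then $\E\Phi_{j,s}\le\pi_j^*/32$ and $\E\Psi_{j,s}\le\pi_j^*\|h\|_\infty/32$ for all $j$ and $s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
(a) Let $\|h\|_*\le c_1\sqrt{\lambda\pmin}$ with $c_1$ small, so that $\|h\|_\infty\le c_1\sqrt\lambda$. Put $f=p^*/p_\theta-1$ and $\sigma^2=\E_\theta(S_h^\theta)^2$. Lemma~\ref{lem:fisher} gives $\sqrt\lambda\|h\|_*\le\sigma$, so Lemma~\ref{lem:taylor}(i) gives $\|f+S_h^\theta\|_{L^2(p_\theta)}\le Cc_1\sigma$. By \eqref{eq:dual}, $\ip ug_*=\E_\theta[fS_u^\theta]$. Take first $u=h$, and then the supremum over $\|u\|_*=1$ using \eqref{eq:bayes}. This yields
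\[
\ip hg_*\le-(1-Cc_1)\sigma^2,\qquad \|g\|_*\le(1+Cc_1)\sigma.
\]
By Lemma~\ref{lem:taylor}(ii), $h^+=h+g+\rho$ with $\|\rho\|_*\le Cc_1\sqrt\lambda\,\sigma$. Hence $|\ip h\rho_*|\le Cc_1\sigma^2$, and
\[
\|h^+\|_*^2=\|h\|_*^2+2\ip h{g+\rho}_*+\|g+\rho\|_*^2\le\|h\|_*^2-(1-Cc_1)\sigma^2\le(1-\lambda/2)\|h\|_*^2 .
\]
Taking square roots and iterating proves (a).

(b) Take $C\ge2/c$, so that the initial error satisfies $\|h\|_\infty\le c\pmin R$. The bound on $\Phi_{j,s}$ gives $A_j\succeq I/2$ and $|\gamma_j^+|\le1/32$. The bound on $\Psi_{j,s}$ gives $\|B\|_\infty\le\|h\|_\infty/32$. By \eqref{eq:update}, $\|h^+\|_\infty\le\|h\|_\infty/2$. So the hypotheses of Lemma~\ref{lem:high} persist, and we can iterate.
\end{proof}

\section{Finite Sample EM Analysis}
Hats denote quantities computed with $\E_n$. Throughout, $n\ge kd/\pmin$. Replacing $\delta$ by $\delta/(Ck)$ then changes $\ell$ and $d_\delta$ only by constant factors, so we take union bounds over $O(k)$ events without comment.

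We separate the sampling error at the truth, $\hat g^*$, from its variation with $\theta$. Only the second needs a uniform bound, and that bound shrinks with $h$. The following lemmas are proved in Appendix~\ref{app:fin}. Each holds with probability at least $1-\delta$.

\begin{lemma}\label{lem:score}
If $n\ge d_\delta/(\lambda^3\pmin)$, then for all $j$,
\[
\|\hat g_j^*\|\le C\sqrt{d_\delta/(\pi_j^*n)},\qquad \|(F^{-1}\hat g^*)_j\|\le C\sqrt{d_\delta/(\lambda\pi_j^*n)}.
\]
\end{lemma}

\begin{lemma}\label{lem:uniflow}
Let $\eta=\sqrt{kd\,\ell^3/(\pmin n)}\le1$. For all $\theta$ with $\|h\|_*\le\sqrt{\pmin}/2$,
\[
\max_j\|\hat A_j-A_j\|_{op}\le C\eta,\qquad \|\hat g-g-\hat g^*\|_*\le C\eta\,(\|h\|_*+1/n).
\]
\end{lemma}

\begin{lemma}\label{lem:unifhigh}
Let $R,D_0,n$ be as in Theorem~\ref{thm:fin}(b). For all $j,s$ and all $\theta$ with $\max_l|\gamma_l|\le1/2$ and $\|h\|_\infty\le D_0$,
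\[
\hat A_j\succeq I/2,\qquad \E_n\Phi_{j,s}\le\pi_j^*/8,\qquad \E_n\Psi_{j,s}\le\pi_j^*(\|h\|_\infty+1/n)/8.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fin}]
(a) The sample size makes $\eta/\lambda^{3/2}$ as small a constant as we wish. Lemma~\ref{lem:score} gives $\|\hat g^*\|_*\le C\eta\sqrt{\pmin}$. On the ball of Theorem~\ref{thm:pop}(a), Lemmas~\ref{lem:taylor} and~\ref{lem:uniflow} give $A_j,\hat A_j\succeq I/2$ and $\|g\|_*\le C\|h\|_*$. So the empirical and population updates differ by at most $C\eta\sqrt{\pmin}$, and
\[
\|h^{(t+1)}\|_*\le(1-\lambda/4)\|h^{(t)}\|_*+C\eta\sqrt{\pmin}.
\]
The iterates therefore stay in the ball. For $t\ge t_0=\lceil4\lambda^{-1}\log n\rceil$ they satisfy $\|h^{(t)}\|_*\le C\eta\sqrt{\pmin}/\lambda$.

For such $t$, the same lemmas give
\[
\|\hat A_j-I\|_{op}\le\frac{C\eta}\lambda,\qquad \|\hat g\|_*\le\frac{C\eta\sqrt{\pmin}}\lambda,\qquad \|\hat g+Fh^{(t)}-\hat g^*\|_*\le\frac{C\eta^2\sqrt{\pmin}}{\lambda^2}.
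\]
By \eqref{eq:update}, the vector $y^{(t)}=h^{(t)}-F^{-1}\hat g^*$ then satisfies
\[
\|y^{(t+1)}-(I-F)y^{(t)}\|_*\le C\eta^2\sqrt{\pmin}/\lambda^2 .
\]
We have $0\preceq I-F\preceq(1-\lambda)I$ and $\|y^{(t_0)}\|_*\le C\eta\sqrt{\pmin}/\lambda$. Thus $\|y^{(t)}\|_\infty\le C\eta^2/\lambda^3=Cn_0/n$ for $t\ge2t_0$. The second bound of Lemma~\ref{lem:score} completes the proof.

(b) Here $\lambda=c_0$, so Lemma~\ref{lem:score} applies, and it gives $\|\hat g^*\|_\infty\le C\sqrt{d_\delta/(\pmin n)}\le1/8$. By \eqref{eq:update} and Lemma~\ref{lem:unifhigh},
\[
|\gamma_j^+|\le1/4,\qquad \|h^+\|_\infty\le(\|h\|_\infty+1/n)/4+2\|\hat g^*\|_\infty\le D_0 .
\]
So the region of Lemma~\ref{lem:unifhigh} is invariant, and iterating proves (b).
\end{proof}

\section{Conclusion and Future Works}
EM does not need identifiable labels to converge. Below an SNR of order $k$ it slows down, but its cost remains polynomial down to constant SNR. Some questions remain. At intermediate SNR our radius $\sqrt R/k$ is smaller than the radius $R/k$ that we prove at high SNR, and it also constrains the weights. We do not know the optimal radius, and we do not claim that the sample-size thresholds in Theorem~\ref{thm:fin} are optimal. Finally, we have no polynomial-time implementation of the initializer in Corollary~\ref{cor:init}. The techniques of \cite{CQW} may be useful there.

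\appendix
\section{Proofs for Population EM}\label{app:pop}

\subsection{Proof of Lemma~\ref{lem:fisher}}
The parameter $\theta$ has $\pi_j\ge\pi_j^*/2$ and separation at least $R/2$. Normalize $u$ so that $\sum_j\pi_j\|u_j\|^2=1$. Then $\|u\|_*^2\le2$ and $\sum_j\pi_j\|u_j\|\le1$, and both $\sum_j\|u_j\|$ and $\sum_j\|u_j\|^2$ are at most $2/\pmin$.

\paragraph{The test function.}
For a finite signed measure $\mu$ with compact support in $[0,\infty)$, put
\begin{equation}\label{eq:kernel}
\psi(r)=\int e^{t^2/2}\cos(tr)\,d\mu(t),\qquad K(z)=\int e^{-t^2\|z\|^2/2}\,d\mu(t).
\end{equation}
By \eqref{eq:cos}, $\psi(Y-\ip Xb)$ has mean $K(\beta-b)$ under the regression with vector $\beta$. We will choose $\mu$ so that
\begin{equation}\label{eq:mu}
\int d\mu=1,\qquad \int t^2d\mu\ge1,\qquad |K|,\ \|\nabla K\|,\ \|\nabla^2K\|_{op}\le\frac{\pmin}8\quad\text{on }\{\|z\|\ge R/2\}.
\end{equation}
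Let $G=\sum_jG_j$ with $G_j=a_j\psi(r_j)-\ip X{v_j}\psi'(r_j)$. Differentiating the mean $K(\beta-b)$ in $b$ and in $\beta$ gives
\[
\E_\theta[S_u^\theta G]=\sum_{l,j}\pi_l\,\big[(a_l+v_l\cdot\nabla)(a_j-v_j\cdot\nabla)K\big](\beta_l-\beta_j).
\]
We have $K(0)=1$, $\nabla K(0)=0$ and $\nabla^2K(0)=-(\int t^2d\mu)I$. So the diagonal terms sum to at least $1$. The other terms have total absolute value at most $\frac{\pmin}4\sum_l\pi_l\|u_l\|\sum_j\|u_j\|\le\frac12$. By Cauchy--Schwarz, $\E_\theta(S_u^\theta)^2\ge1/(4\E_\theta G^2)$. It remains to arrange \eqref{eq:mu} together with
\begin{equation}\label{eq:goal}
\E_\theta G^2\le C\kappa^{-1-C/(R+R^2)}.
\end{equation}

\paragraph{Case I: $R\ge1$.}
Let $\mu$ be uniform on $[\tau,2\tau]$, where $\tau=\max\{1,C_1\sqrt L/R\}$ and $C_1$ is large. For $t\ge\tau$ and $\|z\|\ge R/2$, the function $e^{-t^2\|z\|^2/2}$ and its first two derivatives in $z$ are bounded by $C(1+t\|z\|)^4e^{-t^2\|z\|^2/2}\le Ce^{-\tau^2R^2/16}$. This proves \eqref{eq:mu}.

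Fix $l$, let $\E_l$ be expectation under the regression with vector $\beta_l$, and put $z_j=\beta_l-\beta_j$. Under this law $r_j=\ip X{z_j}+\xi$, and
\[
G_j=\operatorname{Re}\frac1\tau\int_\tau^{2\tau}e^{t^2/2}\,(a_j-\mathrm it\ip X{v_j})\,e^{\mathrm itr_j}\,dt.
\]
Clearly $\E_lG_l^2\le e^{C\tau^2}\|u_l\|^2$. For the other terms, use $\E[q(X)e^{\mathrm i\ip X\omega}]=e^{-\|\omega\|^2/2}\,\E q(X+\mathrm i\omega)$ with $q$ a product of two affine functions, and $(1+\|\omega\|^2)e^{-\|\omega\|^2/2}\le Ce^{-\|\omega\|^2/4}$. We obtain
\begin{align*}
\E_l\Big(\sum_{j\ne l}G_j\Big)^2&\le e^{C\tau^2}\sum_{j,j'\ne l}\|u_j\|\|u_{j'}\|\int_\tau^{2\tau}\!\!\int_\tau^{2\tau}e^{-\|tz_j-t'z_{j'}\|^2/4}\,dt\,dt'\\
&\le e^{C\tau^2}\sum_j\|u_j\|^2\,\sup_{\omega\in\R^d}\Sigma(\omega),\qquad \Sigma(\omega)=\sum_{j\ne l}\int_\tau^{2\tau}e^{-\|\omega-tz_j\|^2/4}\,dt.
\end{align*}
The second line uses $2\|u_j\|\|u_{j'}\|\le\|u_j\|^2+\|u_{j'}\|^2$.

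We claim that $\Sigma(\omega)\le C/R$. Call $j\ne l$ \emph{near} if $\|\omega-tz_j\|\le\tau R/8$ for some $t\in[\tau,2\tau]$. A near $z_j$ is within $R/8$ of the segment from $\omega/(2\tau)$ to $\omega/\tau$, which has length $\varrho=\|\omega\|/(2\tau)$. The $z_j$ are $R/2$-separated, so at most $1+4\varrho/R$ indices are near. Each of them has $\|z_j\|\ge\max\{R/2,\varrho-R/8\}\ge c(R+\varrho)$ and contributes at most $C/\|z_j\|$. Their total is at most $C/R$. For any other index, the integrand is at most $e^{-\tau^2R^2/512}e^{-\|\omega-tz_j\|^2/8}$, so its contribution is at most $C/(kR)$. This proves the claim.

Averaging over $l$ with weights $\pi_l$ gives $\E_\theta G^2\le e^{C\tau^2}/\kappa$. Since $1/\pmin\le R/\kappa$ and $R^{1/R^2}\le2$, we have $e^{C\tau^2}\le C\kappa^{-C/R^2}$. This proves \eqref{eq:goal}.

\paragraph{Case II: $R<1$.}
Now $\kappa=\pmin R\le1/2$. Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil C_1R^{-1}\log(1/\kappa)\rceil$. With $y_0=e^{-R^2/8}$, define
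\[
q(y)=\frac{y\,T_m(y/y_0)}{T_m(1/y_0)}=\sum_{i\le m+1}q_iy^i,
\]
and let $\mu$ put mass $q_i$ at $\sqrt i$. Then $K(z)=q(e^{-\|z\|^2/2})$ and $\int d\mu=q(1)=1$. Also $\int t^2d\mu=q'(1)\ge1$, because $T_m$ is positive and increasing on $[1,\infty)$.

Since $1/y_0\ge\cosh(R/2)$, we have $T_m(1/y_0)\ge\cosh(mR/2)$. On $[-1,1]$ we have $|T_m|\le1$, $|T_m'|\le m^2$ and $|T_m''|\le m^4$. So for $\|z\|\ge R/2$, the function $K$ and its first two derivatives are at most
\[
Cm^4e^{-mR/2}\le CR^{-4}e^{-mR/4}\le CR^{-4}\kappa^{C_1/4}\le\pmin/8
\]
when $C_1$ is large. This proves \eqref{eq:mu}. By the three-term recurrence, the absolute values of the coefficients of $T_m$ sum to at most $3^m$. Hence $|\psi|,|\psi'|\le e^{Cm}$ and $\E_\theta G^2\le e^{Cm}\pmin^{-2}\le\kappa^{-C/R}$, which proves \eqref{eq:goal}. \qed

\subsection{Pointwise Bounds on the Weights}
Suppose $\max_l|\gamma_l|\le1/2$. Put
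\[
M=\sqrt L+|\xi|,\qquad H_u=\max_l\,(|a_l|+|\ip X{v_l}|),\qquad H=H_h .
\]
Comparing component $l$ with the true label $Z$ gives
\begin{equation}\label{eq:w}
w_l\le e^L\,e^{(r_Z^2-r_l^2)/2},\qquad |r_Z|\le|\xi|+|\ip X{\Delta_Z}|.
\end{equation}
So $w_l(1+|r_l|)^2\le1/k$ whenever $|r_l|\ge C(M+H)$, and therefore
\begin{equation}\label{eq:wr}
\sum_lw_l(1+|r_l|)^p\le C(M+H)^p\qquad(p=1,2).
\end{equation}
When $h$ moves in direction $u$, the derivative of $w_j$ is
\begin{equation}\label{eq:dw}
\dot w_j=w_j\sum_{l\ne j}w_l(\zeta_j-\zeta_l),\qquad \zeta_l=\frac{a_l}{1+\gamma_l}+r_l\ip X{v_l},\qquad |\zeta_l|\le2H_u(1+|r_l|).
\end{equation}
By \eqref{eq:wr} and $|r_j^*|\le|r_j|+H$, it follows that
\begin{equation}\label{eq:lip}
|\dot w_j|\le CH_uw_j(|r_j|+M+H),\qquad \sum_j|\dot w_j|(1+|r_j^*|)^p\le CH_u(M+H)^{p+1}\quad(p=0,1).
\end{equation}
Finally,
\begin{equation}\label{eq:env}
\sum_j|w_j-w_j^*|\,(1+|r_j^*|)\le CM^2H.
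\end{equation}
If $H\le M$, this follows by integrating \eqref{eq:lip} along the segment from $\theta^*$ to $\theta$. If $H>M$, it follows from \eqref{eq:wr} at the two endpoints.

\subsection{Proof of Lemma~\ref{lem:taylor}}
(i) Note that $\|h\|_\infty\le1/2$. With $m_j=\ip X{\Delta_j}$,
\[
\frac{p_\theta}{p^*}=\sum_jw_j^*(1+\gamma_j)e^{r_j^*m_j-m_j^2/2},\qquad \frac{p^*}{p_\theta}=\sum_jw_j(1+\gamma_j)^{-1}e^{-r_jm_j-m_j^2/2}.
\]
By Jensen's inequality and \eqref{eq:bayes}, it suffices to show that
\[
\E\Big[(1+\gamma_j)^{\pm1}e^{\pm\xi m_j-m_j^2/2}-1\mp(\gamma_j+\xi m_j)\Big]^2\le C\|h_j\|^4 .
\]
This follows from $(1+\gamma_j)^{\pm1}=1\pm\gamma_j+O(\gamma_j^2)$ and
\[
\E\big(e^{\pm\xi m_j-m_j^2/2}-1\mp\xi m_j\big)^2=\E\big[e^{m_j^2}-1-m_j^2\big]\le C\|\Delta_j\|^4 .
\]

(ii) By (i) and \eqref{eq:bayes}, both $\|p^*/p_\theta-1\|_{L^2(p_\theta)}$ and $\|p_\theta/p^*-1\|_{L^2(p^*)}$ are at most $C\|h\|_*$. Cauchy--Schwarz and \eqref{eq:bayes} then give, for any $\varphi$,
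\begin{equation}\label{eq:cm}
\big|\E[w_j\varphi(X,r_j)]-\pi_j\E\varphi(X,\xi)\big|\le C\pi_j^*\,\frac{\|h\|_*}{\sqrt{\pmin}}\,\sqrt{\E\varphi(X,\xi)^2}.
\end{equation}
Take $\varphi=\ip Xs^2$ for a unit vector $s$.

(iii) Differentiate $S_u$ along the segment from $\theta^*$ to $\theta$. By \eqref{eq:dw} in direction $h$, the derivative $\dot S_u$ is the covariance of $\zeta_j$ and $a_j+r_j\ip X{v_j}$ under the weights $w_j$, minus $\sum_jw_j\ip X{\Delta_j}\ip X{v_j}$. Hence
\[
|\dot S_u|\le3\Gamma_h\Gamma_u,\qquad\text{where}\quad \Gamma_u^2=\sum_jw_j(1+|r_j|)^2(|a_j|+|\ip X{v_j}|)^2 .
\]
At each point of the segment, \eqref{eq:cm} and Jensen's inequality give $\E\Gamma_u^2\le C\|u\|_*^2$ and $\E\Gamma_u^4\le C\sum_j\pi_j^*\|u_j\|^4\le C\|u\|_*^4/\pmin$. Cauchy--Schwarz now gives the first claim, and also
\[
\|S_u^\theta-S_u^*\|_{L^2(p^*)}\le C\|h\|_*\|u\|_*/\sqrt{\pmin}.
\]
By \eqref{eq:dual}, $\ip ug_*=-\E[(p_\theta/p^*-1)S_u^\theta]$. Replace $S_u^\theta$ by $S_u^*$, and then $p_\theta/p^*-1$ by $S_h^*$. Each replacement costs at most $C\|h\|_*^2\|u\|_*/\sqrt{\pmin}$, and the result is $-\ip u{Fh}_*$. \qed

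\subsection{Proof of Lemma~\ref{lem:high}}
Write $D=\|h\|_\infty$. We may assume $D\le R/40$. Let $\bar w_l$ and $\bar r_l$ be the suprema of $w_l$ and $1+|r_l|$ along the segment from $\theta^*$ to $\theta$. Say that a nonnegative function of $(X,\xi)$ has \emph{size} $b$ if it is $b$-Lipschitz and its mean is at most $b$. Thus $M$, $H$ and $U=1+|\ip Xs|$ have sizes $C\sqrt L$, $CD\sqrt L$ and $2$.

\paragraph{Overlap of two components.}
Let $V$ be a product of at most four functions whose sizes have product $b$. We claim that for $i\ne l$ and $p\in\{0,1,2\}$,
\begin{equation}\label{eq:overlap}
\E[\bar w_l\,\bar r_l^{\,p}\,V\mid Z=i]\le Cb\,(\sqrt L+D)^{p+1}/R.
\end{equation}
Rotate coordinates so that $\beta_i^*-\beta_l^*=R'\mathbf e_1$ with $R'\ge R$. Let $W=M+|\ip X{\Delta_i}|+|\ip X{\Delta_l}|$, and let $W_0$ be its value when the coordinate $X_1$ is set to zero. Then $W\le W_0+R'|X_1|/20$. Along the segment, $|r_i|\le W$ and $|r_l-R'X_1|\le W$.

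If $R'|X_1|\ge20W_0$, then $W\le R'|X_1|/10$. In this case $\bar r_l\le2R'|X_1|$, and \eqref{eq:w} gives $\bar w_l\le e^{-(R'X_1)^2/4}$. Otherwise $\bar r_l\le23W_0$. Therefore
\[
\bar w_l\,\bar r_l^{\,p}\le CW_0^p\,\mathbf 1\{R'|X_1|<20W_0\}+Ce^{-(R'X_1)^2/8}.
\]
A factor of size $b'$ is at most $(1+|X_1|)$ times the sum of $b'$ and its value at $X_1=0$. By Gaussian concentration, each fixed $L^q$ norm of this sum is $O(b')$. So $V\le(1+|X_1|)^4V_0$, where $V_0$ does not depend on $X_1$ and $\E V_0^2\le Cb^2$. The function $(1+|x|)^4\phi(x)$ is bounded, so integrating over $X_1$ first bounds the left side of \eqref{eq:overlap} by $C\,\E[W_0^{p+1}V_0]/R'$. Cauchy--Schwarz proves the claim.

\paragraph{Summing over labels.}
If $Z\ne j$, use $|w_j-w_j^*|\le\bar w_j$ and $1+|r_j^*|\le\bar r_j$. If $Z=j$, use $|w_j-w_j^*|\le\sum_{l\ne j}\bar w_l$ and $1+|r_j^*|\le M$. Since $1+k\pi_j^*\le2\pi_j^*/\pmin$, \eqref{eq:overlap} gives
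\[
\E\Phi_{j,s}\le C\pi_j^*\,\frac{\sqrt L+D}{\pmin R},\qquad \E\Psi_{j,s}\le C\pi_j^*\,\frac{(\sqrt L+D)^2}{\pmin R}.
\]
This proves the first assertion, and the second when $D\ge1$. For $D\le1$, integrating \eqref{eq:lip} and \eqref{eq:dw} along the segment gives
\[
\Psi_{j,s}\le\begin{cases}CHU\,\bar w_j\bar r_j\,(\bar r_j+M+H),&Z\ne j,\\ CHUM\sum_{l\ne j}\bar w_l\,(\bar r_l+M+H),&Z=j.\end{cases}
\]
Now $M+H$ has size $C\sqrt L$. By \eqref{eq:overlap}, each summand has conditional mean at most $CDL^2/R$. Hence $\E\Psi_{j,s}\le C\pi_j^*DL^2/(\pmin R)\le\pi_j^*D/32$. \qed

\section{Proofs for Finite-Sample EM}\label{app:fin}
We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If $\E|W|^p\le\frac12p!\,\sigma^2b^{p-2}$ for all integers $p\ge2$, then $|\E_nW-\E W|\le\sqrt{2\sigma^2x/n}+bx/n$ with probability at least $1-2e^{-x}$.

\subsection{Concentration of the Score}
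\begin{proof}[Proof of Lemma~\ref{lem:score}]
For every direction $u$, we have $\ip u{\hat g^*}_*=(\E_n-\E)S_u^*$. Jensen's inequality and \eqref{eq:bayes} give $\E|S_u^*|^p\le C^pp!\,\|u\|_*^2\|u\|_\infty^{p-2}$. Fix a unit vector $s\in\R^{d+1}$, and let $u$ have $j$th block $s/\pi_j^*$ and all other blocks zero. Then $\ip u{\hat g^*}_*=\ip s{\hat g_j^*}$, and Bernstein's inequality applies with $\sigma^2=b=C/\pi_j^*$.

For $u'=F^{-1}u$ we have $\ip{u'}{\hat g^*}_*=\ip s{(F^{-1}\hat g^*)_j}$, and
\[
\E(S_{u'}^*)^2=\ip u{F^{-1}u}_*\le\frac1{\lambda\pi_j^*},\qquad \|u'\|_*^2\le\frac1{\lambda^2\pi_j^*},\qquad \|u'\|_\infty\le\frac1{\lambda\sqrt{\pi_j^*\pmin}}.
\]
So the inequality applies with $\sigma^2=C/(\lambda\pi_j^*)$ and $b=C/(\lambda^2\sqrt{\pi_j^*\pmin})$. Take $x=Cd_\delta$ and a union bound over $j$ and a $1/2$-net of the sphere. In both cases, the assumption on $n$ makes the square-root term dominant.
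\end{proof}

\subsection{Uniform Concentration}
\begin{lemma}\label{lem:net}
Let $n\ge kd/\pmin$. Let the functions $\varphi_\vartheta$ be indexed by a subset of a ball of radius $Q\ge2$ in a normed space of dimension at most $4kd$. Suppose that:
\begin{enumerate}
\item[(i)] $|\varphi_\vartheta|\le CM^2(1+\max_{s\in\mathcal S_\vartheta}|\ip Xs|)^2$ for a set $\mathcal S_\vartheta$ of at most $2k$ vectors of norm at most one;
\item[(ii)] $|\varphi_\vartheta-\varphi_{\vartheta'}|\le Q(M+\|X\|)^4\|\vartheta-\vartheta'\|$.
\end{enumerate}
Then with probability at least $1-\delta$, for all $\vartheta$,
\[
|(\E_n-\E)\varphi_\vartheta|\le\sqrt{\varepsilon_n\E|\varphi_\vartheta|}+\varepsilon_n,\qquad \varepsilon_n=Ckd\,\ell^2(\ell+\log Q)/n.
\]
\end{lemma}
\begin{proof}
Put $\varphi'=\varphi\,\mathbf 1\{\xi^2\le C\ell\}$. With probability at least $1-\delta/3$ no observation is truncated. By Cauchy--Schwarz, $\E|\varphi-\varphi'|\le1/n$. Since $L\le C\ell$, condition (i) gives $P(|\varphi'|>b(1+y))\le e^{-y}/n$ for all $y\ge0$, with $b=C\ell^2$. Hence
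\[
\E|\varphi'|^p\le b^{p-1}\E|\varphi|+Cp!\,b^p/n .
\]
Bernstein's inequality thus applies with $\sigma^2=Cb(\E|\varphi|+b/n)$. Apply it on a net of the index set with mesh $\delta/(Qn^4)$, taking $x=Ckd(\ell+\log Q)$. This proves the bound on the net with probability at least $1-\delta/3$.

Finally, $\E(M+\|X\|)^4\le Cn^2$, so $\E_n(M+\|X\|)^4\le Cn^2/\delta$ with probability at least $1-\delta/3$. By (ii), moving to the nearest point of the net changes $\E_n\varphi$, $\E\varphi$ and $\E|\varphi|$ by at most $C/n^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniflow}]
We have $\ip u{\hat g-g-\hat g^*}_*=(\E_n-\E)(S_u^\theta-S_u^*)$, and
\begin{equation}\label{eq:diff}
S_u^\theta-S_u^*=\sum_j(w_j-w_j^*)(a_j+r_j^*\ip X{v_j})-\sum_jw_j\ip X{\Delta_j}\ip X{v_j}.
\end{equation}
By \eqref{eq:env}, this is at most $CM^2HH_u$ in absolute value. Consider the family
\[
\varphi_{h,u}=\frac{\pmin\,(S_u^\theta-S_u^*)}{\|h\|_*+1/n},\qquad \|u\|_*=1.
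\]
It satisfies condition (i) of Lemma~\ref{lem:net}, because $\|h\|_\infty\|u\|_\infty\le\|h\|_*/\pmin$. By \eqref{eq:lip}, \eqref{eq:env} and \eqref{eq:diff}, it satisfies (ii) with $Q=n^C$. Thus $\varepsilon_n\le C\pmin\eta^2$. Lemma~\ref{lem:taylor}(iii) gives $\E|\varphi_{h,u}|\le C\pmin$. The deviation is therefore at most $C\pmin\eta$, which is the second claim.

For the first claim, apply Lemma~\ref{lem:net} to $w_j\ip Xs^2$. This family satisfies (ii) by \eqref{eq:lip}, and its mean is at most $C\pi_j^*$ by Lemma~\ref{lem:taylor}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unifhigh}]
Apply Lemma~\ref{lem:net} to the three families $\Phi_{j,s}$, $\Psi_{j,s}/(\|h\|_\infty+1/n)$ and $w_j^*\ip Xs^2$, indexed by $(h,s)$. By \eqref{eq:lip} and \eqref{eq:env}, its conditions hold with $Q=(nD_0)^C$. The sample size gives $\varepsilon_n\le\pmin/32$.

For the first two families we get $\E_n\varphi\le2\E\varphi+2\varepsilon_n\le\pi_j^*/8$, by Lemma~\ref{lem:high}. The third has mean $\pi_j^*$, so $\hat A_j^*\succeq\frac34I$. The bound on $\E_n\Phi_{j,s}$ then gives $\hat A_j\succeq I/2$.
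\end{proof}

\section{Initialization and Lower Bounds}
\subsection{Proof of Corollary~\ref{cor:init}}\label{app:init}
For two laws of $(X,Y)$, let $\operatorname{dist}$ be their largest discrepancy on a halfspace of $\R^{d+1}$. Let $\hat\theta$ minimize the distance to the empirical law, to within $1/n$, over all $k$-component mixtures. Halfspaces have VC dimension $d+2$. The Vapnik--Chervonenkis inequality and the triangle inequality give $\operatorname{dist}(p_{\hat\theta},p^*)\le C\sqrt{d\ell/n}$ with probability at least $1-\delta$.

Let $\varrho$ be half the radius in Theorem~\ref{thm:fin}(a). Then $\varrho\le\min\{1,R\}/8$. Both $\lambda$ and $\varrho$ are at least a power of $\pmin$ whose exponent depends only on $R_0$. So it suffices to show that $\hat\theta$ has error $\|h\|_\infty\le2\varrho$.

Fix a smooth probability density supported in $[1,2]$. For $\tau\ge1$, let $\mu_1,\mu_2$ be its dilations by $\tau$ and $2\tau$, with kernels $K_1,K_2$ as in \eqref{eq:kernel}. Then $K_2(z)=K_1(2z)\le K_1(z)/(1+\|z\|^2)$. The kernel $K$ of $\mu=\mu_2-\varrho^{-2}(\mu_1-\mu_2)$ therefore satisfies
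\[
K(0)=1,\qquad K(z)\le\mathbf 1\{\|z\|<\varrho\},\qquad K(z)\ge-\varrho^{-2}e^{-\tau^2R^2/2}\quad\text{for }\|z\|\ge R.
\]
Two integrations by parts give $|\psi'(r)|\le\varrho^{-2}e^{C\tau^2}/(1+r^2)$. The means of $\psi(Y-\ip X{\beta_j^*})$ under two laws differ by at most $\int|\psi'|$ times their distance. So the total weight that $\hat\theta$ places within $\varrho$ of $\beta_j^*$ is at least $\pi_j^*-\iota$, where
\[
\iota=\varrho^{-2}\Big(e^{-\tau^2R_0^2/2}+e^{C\tau^2}\sqrt{d\ell/n}\Big).
\]
Choose first $\tau^2/L$ and then $C'$ large in terms of $R_0$, so that $\iota\le\varrho\pmin^2$. The $k$ balls are disjoint and each has positive weight, so each contains exactly one fitted vector. Since the weights sum to one, $|\hat\pi_j-\pi_j^*|\le k\iota\le\varrho\pmin$ after relabeling. Hence $\|h\|_\infty\le2\varrho$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
By Lemma~\ref{lem:taylor}, the population EM map has derivative $I-F$ at $h=0$. Let $\|u\|_*=1$ and $\sum_j\pi_j^*a_j=0$, so that small multiples of $u$ are errors of valid parameters. The spectral theorem and Jensen's inequality give $\|(I-F)^tu\|_*\ge(1-\ip u{Fu}_*)^t$. Hence every local rate is at most $\ip u{Fu}_*$.

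(i) Let $J=\E(w_1^*r_1^*)^2$. By symmetry,
\[
kJ=\frac1k\,\E_X\!\int\sum_jw_j^*(r_j^*)^2\phi(r_j^*)\,dy\le\frac1k\,\E_X\!\int\max_j\,(r_j^*)^2\phi(r_j^*)\,dy\le\frac Ck\Big(1+\E\max_j|\ip X{\beta_j^*}|\Big)\le\bar\lambda .
\]
Let $u$ have the single nonzero block $u_1=(0,v)$, with $v$ orthogonal to $\mathbf e_1,\dots,\mathbf e_k$. Then $\ip Xv$ is independent of $w_1^*r_1^*$, so $\ip u{Fu}_*=J\|v\|^2=kJ\|u\|_*^2$. This bounds the local rates.

The submodel $\beta_1=\beta_1^*+v$ has Fisher information $JI_{d-k}$ at $v=0$. It is differentiable in quadratic mean by Lemma~\ref{lem:taylor}(i). For such a model, the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} bounds the limiting normalized squared risk below by the trace of the inverse information. This trace is $(d-k)/J\ge kd/(2\bar\lambda)$.

(ii) Put $N=\lceil k/2\rceil$, $d'=\lceil\log N/\log(1/(2R_0))\rceil\le d$ and $m=\lfloor d'/(30R_0)\rfloor$. By a volume argument, the ball of radius $1/2$ in $\R^{d'}$ contains $R_0$-separated points $z_1,\dots,z_N$. The assumption on $k$ gives $d'\ge\log(1/(2R_0))$, so $N^{1/d'}\ge1/(2eR_0)$. For small $R_0$ it follows that
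\[
\binom{m+d'}{d'}\le\Big(\frac{e(m+d')}{d'}\Big)^{d'}<N .
\]
So some nonzero $b\in\R^N$ satisfies $\sum_jb_jq(z_j)=0$ for all polynomials $q$ of degree at most $m$. Rescale and relabel so that $b_1=\max_j|b_j|=1$.

Let $p_z$ be the density of the single regression with vector $z$. In terms of Hermite polynomials, $p_z/p_0=\sum_i\mathrm{He}_i(y)\ip xz^i/i!$. The terms are orthogonal in $L^2(p_0)$. For $\|z\|\le1/2$, the $i$th has squared norm $\|z\|^{2i}(2i-1)!!/i!\le2^{-i}$. The terms with $i\le m$ cancel in $\sum_jb_jp_{z_j}$, so
\begin{equation}\label{eq:tv}
\Big\|\sum_jb_jp_{z_j}\Big\|_{L^1}\le N2^{-m/2}.
\end{equation}

Let $\nu^-$ put mass $2$ at each of $z_2,\dots,z_N$. Let $\nu^+$ be obtained by adding mass $b_j$ at each $z_j$, including $z_1$. These measures have equal total mass. With $\mathsf T$ denoting translation by $2\mathbf e_1$, consider
\[
\nu^++\mathsf T\nu^-\qquad\text{and}\qquad\nu^-+\mathsf T\nu^+ .
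\]
If $k$ is even, add an atom of mass $2$ at $4\mathbf e_1$ to both. Each measure then has $k$ atoms that are $R_0$-separated, with masses in $[1,3]$. Normalizing gives the two mixtures.

Their supports are at Hausdorff distance at least $R_0$, because $z_1$ belongs only to the first. Translating the regression vectors is the invertible change of variables $Y\mapsto Y+2X_1$, so by \eqref{eq:tv} the total variation distance is at most $2^{-m/2}$. An estimator as in the statement distinguishes the two mixtures, which forces $n\ge2^{m/2}/3$.

In the first mixture, take $u_j=(b_j/\nu^+(\{z_j\}),0)$ at the atom $z_j$, and zero blocks elsewhere. Then $\sum_j\pi_j^*a_j=0$, $|S_u^*|\le1$ and $\|u\|_*^2\ge1/(3k)$. By \eqref{eq:tv}, $\ip u{Fu}_*\le\E|S_u^*|\le2^{-m/2}$. So every local rate is at most $3k\,2^{-m/2}$. Both claims now follow, because $m\ge c\log k/(R_0\log(1/R_0))$ and $R_0$ is small. \qed

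\end{document}
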